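# Anonymous Coalitions of Unknown Size: A Cutoff for Deterministic Counting Arenas, and Undecidability in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concurrent parameterized game, an unknown number of agents choose actions simultaneously, and the word they form selects an edge of a finite arena. Coalition synthesis in this model has so far assumed that each agent knows its position in that word. We study anonymous coalitions. All agents run the same program, with private coins and unbounded memory, and they must win almost surely for every population size.

Our main result concerns deterministic arenas whose edge languages are regular and commutative. For every prefix-independent objective, a protocol exists for all sizes as soon as one exists for all sizes up to a bound that is singly exponential in the arena. For parity objectives, existence is decidable in doubly exponential time. Each of the three assumptions on the arena is needed. Reachability becomes undecidable if one drops determinism, drops commutativity, or replaces regular constraints by semilinear ones.

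## 1 Introduction

**Anonymous agents.** Many distributed systems consist of identical devices that do not know how many they are. Such devices break symmetry by tossing coins. Whether they can solve a task with probability one depends closely on the feedback they receive. For instance, processes on a beeping channel can count themselves without error if senders detect collisions, and cannot do so without collision detection [12]. Results of this kind are usually proved for one channel and one task. We ask for an algorithm that takes both as input and decides whether a protocol exists.

**Concurrent parameterized games.** The games of Bertrand, Bouyer and Majumdar [2] provide a language for this question. Their edges carry languages of joint actions, so a finite arena describes the feedback and the task for all population sizes. For a single player facing an unknown number of opponents, reachability reduces to a *knowledge game*, whose positions record the sizes that remain possible. Bertrand, Bouyer and Staquet [5] solve that game with antichains. They use two facts: finer knowledge never hurts, and only finitely many knowledge sets matter.

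For an anonymous coalition, the first fact survives and the finite lattice behind the second is lost. Coin tosses divide the population into arbitrarily many groups, and the agents accumulate knowledge about the joint sizes of these groups.

**Contributions.** Call an arena a *counting arena* if its edge languages are regular and commutative. Its edges then test the number of agents playing each action against thresholds and moduli. We prove three results.

1. **A cutoff** (Theorem 4.1). Consider a deterministic counting arena with vertices $V$, actions $\Sigma$, threshold $\theta\ge2$ and period $p$, and any prefix-independent objective. If an anonymous coalition can win for all sizes up to
$$\big(|\Sigma|(\theta+p)\big)^{\theta|V|(|V|+1)},$$
then it can win for all sizes. An exponential bound is unavoidable. For parity objectives, the problem is in 2EXPTIME.
2. **Undecidability** (Theorem 5.1). Reachability is undecidable on nondeterministic counting arenas, on deterministic regular arenas, and on deterministic commutative arenas with semilinear constraints.
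3. **A characterization** (Theorem 3.4), on which the other two results rest. On every arena and for every prefix-independent objective, defeat is witnessed by a finite knowledge set from which no safe progress is possible. It follows that a winning coalition of $k$ agents needs only $O(\log k)$ random bits per agent in expectation, over the whole infinite play.

The cutoff is obtained by shrinking these witnesses. Determinism lets us choose a symmetric witness. We then show that $p$ interchangeable groups of agents can be deleted from it without giving the coalition a new way to make progress.

**Related work.** The closest work concerns coalitions whose agents know their positions. Safety is then in EXPSPACE [3], and reachability is PSPACE-complete for repeated games, which correspond to three-vertex arenas [4]. These algorithms read a strategy agent by agent, as an infinite word, and so rely on the identifiers. Teams with private randomness are studied in [9] for a fixed number of distinguishable players. In population control [6], a central controller observes the population. The cutoffs of [8] concern the verification of a given register protocol.

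In distributed computing, solvability is known for specific channels and tasks, including counting [12] and naming [13]. A topological framework for randomized symmetry breaking is developed in [15].

We borrow several ideas. Monotonicity of knowledge is the basis of [5], and resuming a strategy at a repeated vertex is the basis of [3]. Letting several agents imitate one is the classical argument of Angluin [1] and of Itai and Rodeh [17]. Naming agents by growing random prefixes goes back to tree algorithms [11]. In a different model, [14] shows that randomness is needed only for a form of naming.

## 2 Anonymous Coalitions in Parameterized Games

We write $[n]=\{1,\dots,n\}$. Maps between alphabets are extended letter by letter to words.

**Definition 2.1 (Arena).** An *arena* is a tuple $(V,\Sigma,\Delta)$, where $V$ and $\Sigma$ are finite, $\Delta(u,u')\subseteq\Sigma^+$ for $u,u'\in V$, and $\bigcup_{u'}\Delta(u,u')=\Sigma^+$ for every $u$.

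The arena is *deterministic* if these unions are disjoint. We then write $\delta(u,w)$ for the successor of $u$ under $w$. It is *regular* if all its languages are regular, and *commutative* if they are closed under permuting the positions of a word. A *counting arena* has both properties. In an *interval arena*, the languages are Boolean combinations of comparisons between a letter count and a constant. Interval arenas are counting arenas. In a *semilinear arena*, the languages are given by Presburger formulas on letter counts.

An *objective* is a set $\Phi\subseteq V^\omega$. **Throughout, $\Phi$ is prefix-independent**: adding or deleting a finite prefix does not affect membership. This covers parity, mean-payoff thresholds, and reachability of an absorbing vertex. Any $\omega$-regular objective reduces to parity by a product with a deterministic parity automaton, which preserves all the classes of arenas above.

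For the proofs, we allow each agent to start with a private *tag* from a finite set $C$.

**Definition 2.2 (Protocol).** A *protocol* over $C$ consists of a probability space $\Omega$ of *seeds* and a measurable map $\sigma_h:C\times\Omega\to\Sigma$ for every history $h\in V^+$.

A seed contains all the coin tosses of one agent, so this definition places no restriction on private memory. A *population* is a word $c_1\cdots c_k\in C^+$. Given seeds $\omega_1,\dots,\omega_k$, an *outcome* from $v$ is a play $v_0v_1\cdots$ with $v_0=v$ such that
$$\sigma_h(c_1,\omega_1)\cdots\sigma_h(c_k,\omega_k)\in\Delta(v_j,v_{j+1})\qquad\text{for every }h=v_0\cdots v_j.$$
An agent sees the vertices, but is told neither $k$ nor its position.

A *knowledge set* is a language $K\subseteq C^+$. A protocol *wins from* $(v,K)$ if, for every population in $K$ and almost all tuples of independent seeds, every outcome from $v$ lies in $\Phi$. Nondeterminism is thus resolved in the worst possible way.

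The *anonymous coalition* has a single tag $\bullet$. It *wins from* $v$ if some protocol wins from $(v,\bullet^+)$. It *wins up to size* $k$ if some protocol wins from $(v,\{\bullet,\dots,\bullet^k\})$.

**Example 2.3.** Take the actions *send*, *idle*, *lead* and *follow*. At $v$, if all agents send or idle, the play visits a vertex that reveals whether there were zero, one or several senders, and returns to $v$. If exactly one agent leads and all others follow, it reaches the target. Every other word leads to a losing sink.

The coalition wins. For $m=0,1,\dots$, each agent takes its first $m$ random bits as a name, and the holders of each name send in turn. Once a whole pass has no collision, the agent with the least name leads. We will see that the coalition loses if the answers "one" and "several" are merged. ⌟

## 3 A knowledge characterization of winning

This section applies to all arenas.

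### 3.1 Safe moves and stuck knowledge

For $T\subseteq V$, let $\Phi_T$ consist of the plays that lie in $\Phi$ or visit $T$. Let $W_T$ be the set of pairs $(v,K)$ from which some protocol wins for $\Phi_T$. It contains all pairs with $v\in T$ or $K=\emptyset$. We will describe $W_T$ by induction on $|V\setminus T|$.

A knowledge set $L\subseteq I^+$ *refines* $K\subseteq C^+$ if $g(L)\subseteq K$ for some map $g:I\to C$.

**Lemma 3.1.** *If $L$ refines $K$ and $(v,K)\in W_T$, then $(v,L)\in W_T$.*

*Proof.* An agent with tag $i$ behaves as if its tag were $g(i)$. ∎

A *move* for $L\subseteq I^+$ is a map $f:I\to\Sigma$. If it is played at $u$ and the play proceeds to $u'$, the knowledge becomes
$$L[u,f,u']=\{y\in L\mid f(y)\in\Delta(u,u')\}.$$

The following notions depend on a *context* $(T,v)$ with $v\notin T$. We always write $T'=T\cup\{v\}$. A move $f$ is *safe* for $L$ at $u$ if $(u',L[u,f,u'])\in W_{T'}$ for all $u'$. After a safe move, the coalition can therefore win or get back to $v$. By Lemma 3.1,
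$$\text{if }g(L)\subseteq L'\text{ and }f\text{ is safe for }L'\text{ at }u,\text{ then }f\circ g\text{ is safe for }L\text{ at }u.\tag{1}$$

**Definition 3.2 (Local game).** The *local game* of a nonempty knowledge set $L$ starts at $v$. At a vertex $u$, Eve chooses a move $f$ that is safe for $L$, and loses if there is none. Adam then chooses a vertex $u'$. If $u'\in T$ or $L[u,f,u']\ne L$, the game stops and Eve wins. Otherwise it continues from $u'$. Eve wins an infinite play if it lies in $\Phi$. The set $L$ is *stuck* if Eve has no winning strategy.

A *cage* is a graph $(U,E)$ with $v\in U\subseteq V\setminus T$ in which no infinite path from $v$ lies in $\Phi$. It *traps* $L$ if, for every $u\in U$ and every move $f$ safe for $L$ at $u$, some edge $(u,u')\in E$ satisfies $L[u,f,u']=L$.

**Lemma 3.3.** *A nonempty trapped set is stuck. On a deterministic arena, every stuck set is trapped.*

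*Proof.* If $L$ is trapped, Adam wins by following the cage.

Conversely, let $(U,E)$ consist of the vertices and steps of the plays of the local game that have not stopped. On a deterministic arena, each move has at most one answer that continues the game. Eve can therefore steer the play along any path of this graph, unless she wins earlier. If $L$ is stuck, no infinite path from $v$ lies in $\Phi$, and every safe move at a vertex of $U$ has a continuing answer. ∎

### 3.2 The characterization

A word is *injective* if no tag occurs in it twice. A stuck set without injective words might be escaped by tossing more coins. The next theorem shows that one injective word rules this out, and that nothing else can defeat the coalition.

**Theorem 3.4.** *For every arena, prefix-independent objective, context $(T,v)$ and knowledge set $K\subseteq C^+$, the following are equivalent.*

- *(a) $(v,K)\in W_T$.*
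- *(b) No stuck refinement of $K$ contains an injective word.*
- *(c) No finite stuck refinement of $K$ contains an injective word.*
- *(d) Some protocol with uniform seeds in $\{0,1\}^\omega$ has the following property. For every population in $K$, every $s$, and all seeds with pairwise distinct prefixes of length $s$, every outcome from $v$ lies in $\Phi_T$, and only these prefixes are read along it.*

*Proof.* We use induction on $|V\setminus T|$. The implication (b)⇒(c) is trivial. The implication (d)⇒(a) holds because independent seeds are almost surely distinct.

**(a)⇒(b).** By Lemma 3.1, it suffices to consider a set $L\subseteq I^+$ containing an injective word $e$ and a protocol $\sigma$ winning from $(v,L)$, and to show that $L$ is not stuck.

Draw an independent seed $\omega_i$ for each tag $i\in I$, and put $f_h(i)=\sigma_h(i,\omega_i)$. Let
$$\Omega_{h,i}=\{\omega\mid \sigma_{h'}(i,\omega)=f_{h'}(i)\text{ for all nonempty prefixes }h'\text{ of }h\}.$$
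This is the class of $\omega_i$ in a finite measurable partition. Hence, almost surely, all the countably many sets $\Omega_{h,i}$ have positive measure. Since $e$ is injective, the seeds $\omega_i$ provide independent seeds for its agents. So, almost surely, all outcomes for $e$ with these seeds lie in $\Phi_T$. Fix seeds with both properties, and let Eve play $f_h$ after $h$.

Let $h$ be a play of the local game under this strategy that ends in $u$ and has not stopped. Take any $y\in L$, and give each agent of tag $i$ a seed in $\Omega_{h,i}$. This population can produce the history $h$, after which it plays $f_h(y)$.

For a vertex $u'$, continue $\sigma$ from $hu'$, conditioning the seed of each agent of tag $i$ on $\Omega_{h,i}$. This is a protocol with seed space $\prod_i\Omega_{h,i}$. It wins from $(u',L[u,f_h,u'])$ for $\Phi_T$, because the conditioning preserves null sets, $h$ avoids $T$, and $\Phi$ is prefix-independent. Thus $f_h$ is safe. An infinite play under Eve's strategy is an outcome for $e$ that avoids $T$, so it lies in $\Phi$.

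**(c)⇒(b).** By induction, every pair $(u',H)\notin W_{T'}$ admits a finite $H_0\subseteq H$ with $(u',H_0)\notin W_{T'}$. Indeed, take the image in $H$ of a finite stuck refinement containing an injective word.

Let $L$ be a stuck refinement of $K$ with an injective word $e$. Choose such an $H_0$ for each of the finitely many triples $(u,f,u')$ with $(u',L[u,f,u'])\notin W_{T'}$. Let $L_0$ be the union of these sets and $\{e\}$.

Every move safe for $L_0$ is safe for $L$. Moreover, $L[u,f,u']=L$ implies $L_0[u,f,u']=L_0$. A winning strategy in the local game of $L_0$ would therefore win that of $L$. Hence $L_0$ is stuck.

**(b)⇒(d).** The protocol runs in phases $m=0,1,\dots$. In phase $m$, each agent extends its tag by the first $m$ bits of its seed. All agents maintain the same set $L$ of words over $C\times\{0,1\}^m$, which initially consists of all words that project into $K$. While $L$ contains an injective word, they perform the following iteration, starting at $v$.

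1. By (b), $L$ is not stuck. The agents follow a winning strategy of its local game.
2. Suppose that this game stops on a step $(u,f,u')$ with $u'\notin T$. They replace $L$ by its proper subset $L[u,f,u']$. Since $f$ was safe, now $(u',L)\in W_{T'}$. Unless $u'=v$, they run the protocol given by (d) for this pair, with the extended tags and the same seeds, until the play visits $T'$.

If $T$ is visited, they play a fixed action forever. If $L$ has no injective word, they begin the next phase. The phase and the set $L$ depend only on the history, so this describes a protocol. Its values on histories that cannot occur are irrelevant.

The actual word of extended tags always belongs to $L$. Within a phase, $L$ is obtained by intersecting its initial value with some of the finitely many sets $f^{-1}(\Delta(u,u'))$. Each phase therefore has finitely many iterations.

If the prefixes of length $s$ are distinct, the actual word is injective in phase $s$, so no later phase begins. Consequently, either $T$ is visited or some iteration lasts forever. In the latter case, a suffix of the play is an infinite play won by Eve, or an outcome of an auxiliary protocol that avoids $T'$. Both lie in $\Phi$. By induction, the auxiliary protocols also read only $s$ bits. ∎

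**Corollary 3.5.** *On every arena and for every prefix-independent objective, the anonymous coalition wins if and only if it wins up to every size. It then has a winning protocol in which each of $k$ agents reads at most $2\log_2k+O(1)$ random bits in expectation.*

*Proof.* The words of a finite stuck set have bounded length, which gives the first claim. For the second, apply (d). The prefixes of length $s$ fail to be distinct with probability at most $k^22^{-s}$. ∎

**Example 3.6.** Merge the answers "one" and "several" in Example 2.3. Let $L$ consist of the words over $\{1,2\}$ that contain both tags. The safe moves at $v$ use only *send* and *idle*, and each has the same answer throughout $L$. So $L$ is trapped, and it contains the injective word $12$. The coalition loses even if it knows that $k\ge2$. ⌟

## 4 A cutoff for deterministic counting arenas

Fix a deterministic counting arena. For $\theta\ge2$ and $p\ge1$, write $n\approx n'$ if $n=n'$, or if both numbers are at least $\theta$ and are congruent modulo $p$. We call $\theta$ a *threshold* and $p$ a *period* of the arena if $\delta(u,w)$ depends only on $u$ and the letter counts of $w$ modulo $\approx$.

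If the languages are given by complete deterministic automata with at most $\theta$ states, then $p=\theta!$ works. Indeed, $a^\theta$ and $a^{\theta+p}$ act identically on states, and commutativity allows us to sort words. Put
$$\mu=|\Sigma|(\theta+p),\qquad \Lambda=\mu^\theta.$$

**Theorem 4.1.** *Consider a deterministic counting arena with threshold $\theta$ and period $p$.*

1. *For every prefix-independent objective, the anonymous coalition wins from $v$ if and only if it wins from $v$ up to size $\Lambda^{|V|(|V|+1)}$.*
2. *For parity objectives, with languages given by deterministic automata, whether it wins is decidable in doubly exponential time.*

We first put stuck sets in a symmetric form, then show how to shrink them, and finally derive both statements.

### 4.1 Obstructions

Let $M=\mathbb N/{\approx}$, an additive monoid with $\theta+p$ elements. The $p$ classes of numbers at least $\theta$ are called *large*. We use two facts:
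$$\text{a sum of }\theta\text{ nonzero elements is large;}\qquad a+pb=a\text{ whenever }a\text{ is large}.\tag{2}$$

A set $K\subseteq M^C$ of nonzero vectors stands for the knowledge set of all words whose count vector lies in $K$. A map on tags acts on vectors by summing over its fibres. In particular, a move $f$ sends a vector $y$ to $f(y)\in M^\Sigma$, and the *result* $\delta(u,f(y))$ is well defined. A cage traps a nonempty set $L$ exactly when each safe move at each of its vertices has a constant result on $L$, along an edge of the cage.

For $x\in\mathbb N^C$, let $I_x$ be the union of the *blocks* $I_c=\{c\}\times[\max(1,x_c)]$, and let $\pi:I_x\to C$ be the projection. Let $e_x\in M^{I_x}$ be $1$ on the blocks with $x_c>0$ and $0$ elsewhere. It represents a population with counts $x$ in which every agent has its own tag.

In a context $(T,v)$, call $x$ an *obstruction* for $K$ if some trapped set $L$ satisfies $e_x\in L\subseteq\pi^{-1}(K)$.

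**Lemma 4.2.** *We have $(v,K)\notin W_T$ if and only if $K$ has an obstruction. For each obstruction $x$, there is a greatest trapped set $L_x$ with $e_x\in L_x\subseteq\pi^{-1}(K)$. It is invariant under every permutation of $I_x$ that preserves $e_x$ and $\pi^{-1}(K)$.*

*Proof.* An obstruction implies $(v,K)\notin W_T$ by Theorem 3.4.

Conversely, that theorem and Lemma 3.3 give a trapped set $L\subseteq I^+$, a map $g$ with $g(L)\subseteq K$, and an injective word $e\in L$. Let $x$ count the letters of $g(e)$. Choose $g':I\to I_x$ with $\pi\circ g'=g$ that maps the tags of $e$ bijectively onto the support of $e_x$. The count vectors of $g'(L)$ include $e_x$, and they form a trapped set by (1).

If two trapped sets contain $e_x$, their union is trapped by the intersection of their cages. Indeed, a move safe for the union is safe for both sets, and its two constant results agree at $e_x$. As $M^{I_x}$ is finite, $L_x$ exists. Its image under a permutation is trapped by (1), so maximality gives invariance. ∎

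Let $L\subseteq M^I$. A set $Z\subseteq I$ is *occupied* in $L$ if every $y\in L$ is nonzero somewhere on $Z$. It is *fluid* in $L$ if $L$ is closed under all *self-maps of* $Z$, that is, maps that send $Z$ into $Z$ and fix the other tags. Singletons are fluid.

**Lemma 4.3.** *Let $x$ be an obstruction and $I_c$ a block. In $L_x$, either $I_c$ is fluid or each of its tags is occupied.*

*Proof.* We may assume $x_c\ge2$. Suppose that some tag of $I_c$ is not occupied. By invariance, for every $i\in I_c$ some vector of $L_x$ vanishes at $i$.

Let $L'=\bigcup_g g(L_x)$, where $g$ ranges over the self-maps of $I_c$. Then $L_x\subseteq L'\subseteq\pi^{-1}(K)$. Let $f$ be safe for $L'$ at a vertex of the cage of $L_x$. By (1), each $f\circ g$ has a constant result $o(g)$ on $L_x$, along an edge of the cage.

If $g$ and $g'$ differ only at $i$, they agree on a vector that vanishes at $i$, so $o(g)=o(g')$. Any two self-maps are connected by such changes. Hence $f$ has a constant result on $L'$. So $L'$ is trapped, and $L'=L_x$. ∎

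### 4.2 Deleting interchangeable groups

**Definition 4.4 (Bundle).** A *bundle* of $L\subseteq M^I$ is a subset of $I$ identified with $S\times[n]$, where $1\le|S|<\theta$ and $n>p$, together with a partition of $S$ into *cells*. The sets $S\times\{j\}$ are its *copies*. We require the following.

- (B1) $L$ is invariant under permutations of the copies.
- (B2) In each $y\in L$, at most $p^2+1$ copies have a large total weight.
- (B3) Every cell of every copy is fluid and occupied in $L$.

The bundle is *rigid* if all cells are singletons. The *contraction* of $L$ along the bundle deletes the last $p$ copies:
$$L^-=\{y\mid y\oplus\eta^p\in L\text{ for some }\eta\in M^S\}.$$
Here $y\oplus\eta^p$ extends $y$ by the same value $\eta$ on each deleted copy.

The difficulty is that the safety of a move refers to the whole remainder of the game. We therefore prove two statements together.

**Lemma 4.5.** *Let $(T,v)$ be a context with $|V\setminus T|\le r$.*

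- *(i) Suppose that $L$ is trapped, has a bundle with at least $\Lambda^{2r}$ copies, and contains a vector $e$ equal to $1$ on the whole bundle. Then $L^-$ is trapped by the same cage.*
- *(ii) Suppose that $(v,K)\notin W_T$ and that $K$ has a rigid bundle with at least $\Lambda^{2r+1}$ copies. Then $(v,K^-)\notin W_T$.*

*Proof.* There is no context for $r=0$. Let $r\ge1$, and assume (ii) for $r-1$.

**Proof of (i).** Let $f$ be safe for $L^-$ at a vertex $u$ of the cage, and let $y\in L^-$. Write $e^-$ for the restriction of $e$. We show that $f$ has the same result on $y$ and on $e^-$, along an edge of the cage. To do so, we build a move $f^*$ for $L$, which depends on $y$.

*Construction.* Put $m=p\Lambda^{2r-1}$. Then $m+\theta\le(\mu-1)\Lambda^{2r-1}$, and hence
$$\Lambda^{2r}-p\ge(m+\theta)\mu^{\theta-1}.$$
The pair $(f,y)$ has at most $\mu^{\theta-1}$ possible restrictions to a copy. So there are $m+\theta$ undeleted copies on which $f$ has the same pattern $\varphi\in\Sigma^S$ and $y$ has the same value $\eta\in M^S$. Call $\theta$ of them *spare*. Let $J$ consist of the other $m$, and let $J^+$ consist of $J$ and the $p$ deleted copies.

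By (B3), each cell contains a tag at which $\eta$ is nonzero. Let $\kappa:S\to S$ send each cell to one such tag in that cell. Let $g:I\to I$ act as $\kappa$ on the copies in $J^+$ and as the identity elsewhere. Fluidity gives $g(L)\subseteq L$. Extend $f$ to $f^+$ by using $\varphi$ on the deleted copies, and put $f^*=f^+\circ g$.

*The move $f^*$ is safe for $L$ at $u$.* Fix $u'\notin T'$, and consider
$$H=\{z\in L\mid z\text{ vanishes outside }g(I)\text{ and }\delta(u,f^+(z))=u'\}$$
as a set of vectors over $g(I)$. The map $g$ shows that $L[u,f^*,u']$ refines $H$.

The set $\kappa(S)\times J^+$ is a rigid bundle of $H$. Condition (B1) holds because $f^+$ has the same pattern on all these copies. Condition (B2) is inherited from $L$. Condition (B3) holds because the weight of each occupied cell now lies on a single tag. This bundle has at least $\Lambda^{2r-1}$ copies. Contract it by deleting the same $p$ copies as for $L$.

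Let $z\oplus\zeta^p\in H$. Then $z$, extended by zeros, belongs to $L^-$. Each letter of $\varphi(\kappa(S))$ receives nonzero weight from each of the $m\ge\theta$ copies in $J$. By (2),
$$f^+(z\oplus\zeta^p)=f(z)+p\,\varphi(\zeta)=f(z).$$
Thus $H^-$ refines $L^-[u,f,u']$. Since $f$ is safe, $(u',H^-)\in W_{T'}$. Statement (ii) for $r-1$ gives $(u',H)\in W_{T'}$. By Lemma 3.1, $(u',L[u,f^*,u'])\in W_{T'}$, as required.

*Comparing the results.* Choose $\xi$ with $y\oplus\xi^p\in L$. Let $a\in M^\Sigma$ be the contribution to $f(y)$ of the tags outside $J$ and the spare copies. Then
$$\begin{aligned}
f(y)&=a+\theta\,\varphi(\eta)+m\,\varphi(\eta),\\
f^*(y\oplus\xi^p)&=a+\theta\,\varphi(\eta)+m\,\varphi(\kappa(\eta))+p\,\varphi(\kappa(\xi)).
\end{aligned}$$
All terms after the second are multiples of $p$. They are supported on letters where $\theta\varphi(\eta)$ is large, since $\kappa(S)$ lies in the support of $\eta$. By (2), the two vectors are equal.

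The same calculation, with the all-ones vector in place of $\eta$ and $\xi$, gives $f(e^-)=f^*(e)$. Finally, $f^*$ is safe for the trapped set $L$. It therefore has the same result on $y\oplus\xi^p$ and on $e$, along an edge of the cage. This proves (i).

**Proof of (ii).** Let $x$ be an obstruction for $K$. Its class modulo $\approx$ belongs to $K$. So $x$ is positive on the bundle, and its total weight is below $\theta$ on all but $p^2+1$ copies. Since
$$\Lambda^{2r+1}\ge p^2+1+\theta^{\theta-1}\Lambda^{2r},$$
at least $\Lambda^{2r}$ copies carry the same value of $x$, with total weight below $\theta$. By (B1), we may permute $x$ so that they include the last $p$ copies.

The tags of $I_x$ above these copies form a bundle of $L_x$. Each new copy has fewer than $\theta$ tags. Condition (B1) follows from Lemma 4.2, and (B2) from $\pi(L_x)\subseteq K$. For (B3), each block concerned is occupied because the original bundle is rigid. Keep such a block as a cell if it is fluid. Otherwise divide it into singletons, which are occupied by Lemma 4.3. By invariance, this choice is the same in all copies.

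The vector $e_x$ equals $1$ on the new bundle. By (i), $L_x^-$ is trapped. It projects into $K^-$ and contains $e_{x^-}$, where $x^-$ is the restriction of $x$ to the undeleted tags. Hence $x^-$ is an obstruction for $K^-$. ∎

It remains to find a bundle in a large obstruction. We first try to shrink the obstruction by simply merging tags. The failure of that attempt supplies (B2) and (B3).

**Proposition 4.6.** *Let $K\subseteq M^C$ and $|V\setminus T|\le r$. If $(v,K)\notin W_T$, then $K$ has an obstruction whose entries are all smaller than $\Lambda^{2r}$.*

*Proof.* Take an obstruction $x$ of least sum, and suppose that $x_c\ge\Lambda^{2r}$. Let $Y$ consist of the last $p$ tags of $I_c$, and put $Z=I_c\setminus Y$. Then $|Z|\ge|\Sigma|\theta$. Let $x^-$ be $x$ with $x_c$ decreased by $p$. It has the same class as $x$, and by minimality it is not an obstruction.

For $i\in Z$, let $\rho_i:I_x\to I_{x^-}$ send $Y$ to $i$ and fix the other tags. The set
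$$L^*=\{e_{x^-}\}\cup\bigcup_{i\in Z}\rho_i(L_x)$$
projects into $K$, so the cage of $L_x$ does not trap it. Choose a vertex $u$ of the cage and a move $f$, safe for $L^*$ at $u$, that witness this.

By (1), each $f\circ\rho_i$ has a constant result $o_i$ on $L_x$, along an edge of the cage. The move $f$ assigns some letter to at least $\theta$ tags of $Z$. For such a tag $i$, (2) gives $f(\rho_i(e_x))=f(e_{x^-})$. The results of $f$ on $L^*$ are therefore exactly the $o_i$. By the choice of $f$, there are $i,j\in Z$ with $o_i\ne o_j$. In particular,
$$\rho_i(y)\ne\rho_j(y)\qquad\text{for every }y\in L_x.\tag{3}$$

By (3), no vector of $L_x$ vanishes on $Y$. Hence $I_c$ is not fluid, and each of its tags is occupied by Lemma 4.3.

Next, suppose that some $y\in L_x$ has at least $p^2+2$ large entries on $I_c$. Set two of them aside. As $M$ has $p$ large elements, $p$ of the others are equal. By invariance, we may place these equal entries on $Y$, and the two reserved entries on $i$ and $j$. Then (2) gives $\rho_i(y)=\rho_j(y)$, contradicting (3).

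Thus $I_c$ is a bundle of $L_x$ with one tag per copy. By Lemma 4.5(i), $L_x^-$ is trapped, and it contains $e_{x^-}$. Each of its vectors has large total weight on $Z$, so it projects into $K$ by (2). Hence $x^-$ is an obstruction, a contradiction. ∎

### 4.3 The cutoff and the algorithm

*Proof of Theorem 4.1(1).* Write $K_{\le k}$ for the words of $K$ of length at most $k$. We prove the following by induction on $r$:

> If $K\subseteq M^C$, $|V\setminus T|\le r$, $(v,K)\notin W_T$ and $k\ge|C|\Lambda^{r(r+1)}$, then $(v,K_{\le k})\notin W_T$.

The case $r=0$ is vacuous. Otherwise, take $x$ from Proposition 4.6, so that $|I_x|\le|C|\Lambda^{2r}$. The set $(L_x)_{\le k}$ refines $K_{\le k}$ and contains an injective word.

Since $k\ge|I_x|\Lambda^{(r-1)r}$, the induction hypothesis applies to every pair $(u',L_x[u,f,u'])\notin W_{T'}$. So a move that is unsafe for $L_x$ is also unsafe for $(L_x)_{\le k}$. The latter set is therefore trapped, and Theorem 3.4 proves the claim. The theorem follows by taking $T=\emptyset$ and $C=\{\bullet\}$. ∎

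*Proof of Theorem 4.1(2).* To decide whether $(v,K)\in W_T$ for $v\notin T$, enumerate the vectors $x$ within the bound of Proposition 4.6 for which $e_x\in\pi^{-1}(K)$. For each of them, start with $L=\pi^{-1}(K)$ and repeat two steps.

1. Compute the safe moves for $L$ by recursive calls for $T'$. Build the graph $G(L)$ of the plays of the local game that have not stopped, as in Lemma 3.3.
2. If some safe move at a vertex of $G(L)$ has a nonconstant result on $L$, keep only the vectors on which it has the same result as on $e_x$. Otherwise, stop.

Accept $x$ if the final graph is a cage that traps $L$. This requires checking that no safe move at its vertices leads to $T$, and that no infinite path from $v$ satisfies the parity condition.

An accepted vector is an obstruction. Conversely, let $x$ be an obstruction. As long as $L_x\subseteq L$, moves safe for $L$ are safe for $L_x$. So $G(L)$ is a subgraph of the cage of $L_x$, and step 2 preserves $L_x\subseteq L$. At the end, all safe moves at vertices of $G(L)$ have constant results along this cage, so $x$ is accepted.

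Starting from one tag, every tag set in the recursion has size at most $\Lambda^{|V|(|V|+1)}$, which is singly exponential in the input. In each call, the numbers of candidates $x$, vectors, moves and iterations are therefore doubly exponential. The recursion has depth at most $|V|$, so the total time is doubly exponential. ∎

**Example 4.7.** The cutoff cannot be polynomial. For $i\in[n]$, let $v_i$ lead to $v_{i+1}$ if the population size is divisible by the $i$-th prime, and to the target otherwise. Make $v_{n+1}$ a losing sink. This arena has size polynomial in $n$. The coalition loses from $v_1$, although it wins up to size $2^n-1$. ⌟

## 5 Undecidability

**Theorem 5.1.** *Whether the anonymous coalition wins for a reachability objective is undecidable on each of the following classes:*

1. *nondeterministic interval arenas;*
2. *deterministic regular arenas;*
3. *deterministic semilinear arenas.*

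All three reductions have an absorbing target $t$ and an absorbing losing vertex $\bot$. In the contexts we use, a move that can lead to $\bot$ is unsafe. Each action includes a set of *marks*. We write $\#X$ for the number of agents carrying the mark $X$, and $k$ for the total number of agents. Given a move, we identify a mark with the set of tags that carry it.

### 5.1 Nondeterministic arenas

It is undecidable whether a finite set of Wang tiles admits a tiling of the plane that is periodic in both directions [16]. We use the standard description of a grid by two commuting relations [7]. The grid is stored in a knowledge set: one large population supplies its points, and small populations encode its edges and tiles.

*Proof of Theorem 5.1(1).* Number the tiles $5,\dots,\beta$. Let $d=3$ denote the horizontal direction and $d=4$ the vertical one. Use $\beta$ marks, including $X,Y,Z,Z'$, and define the conditions
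$$N_d(X,Y):\ k=d\wedge\#X=d-1\wedge\#Y=1,\qquad Q_s(X):\ k=\#X=s.$$

An action consists of a set of marks and the name of a rule. Each rule has a guard and at most three answers.

| Rule | Guard | Answers |
|---|---|---|
| R1 | true | $k\le\beta\vee\#X=1$; $\quad k\le\beta\vee\#X\ne1$ |
| R2 | true | "$k>\beta$, or two agents play the same action" |
| R3 | $\bigwedge_s\neg Q_s(X)$ | none |
| R4$(d)$ | $\neg(k=d\wedge\#X=d-1)$ | none |
| R5 | $\neg N_3(Z,Z')$ | $\neg N_3(X,Y)$; $\ \neg N_4(X,Z)$; $\ \neg N_4(Y,Z')$ |
| R6$(d,s,s')$ | true | $\neg N_d(X,Y)$; $\ \neg Q_s(X)$; $\ \neg Q_{s'}(Y)$ |

There is a rule R6$(d,s,s')$ whenever tile $s'$ may not follow tile $s$ in direction $d$. The guards of R3–R6 additionally require that $\#X=\#Y=\#Z=\#Z'=1$ if $k>\beta$.

The vertices are $v,a_1,a_2,a_3,t,\bot$. From $v$, the play goes to $\bot$ if the agents name different rules or the guard fails. Otherwise it may go to any $a_j$ such that the $j$-th answer is true, and it goes to $t$ if no answer is true. Each $a_j$ leads back to $v$. This is an interval arena. We show that the coalition loses from $v$ exactly when a periodic tiling exists. The context is $(\emptyset,v)$.

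*From defeat to a tiling.* Take a stuck set $L$ with an injective word $e$. It has the following property:

> (⋆) If a move names a single rule and satisfies its guard throughout $L$, then some answer is true throughout $L$.

Indeed, such a move is safe. If no answer were true throughout $L$, it would stop the local game or reach $t$, and Eve would win.

Property (⋆) is preserved when tags are merged. We may thus assume that $L$ satisfies (⋆) and that every tag occurs in $e$. Rule R2 gives $|e|>\beta$, since otherwise all tags could receive different actions. Rule R1 with $X=\{i\}$ then shows that every word of $L$ longer than $\beta$ contains $i$ exactly once. Singleton marks therefore satisfy the additional guard.

Write $N_d(i,j)$ if some word of $L$ satisfies $N_d(\{i\},\{j\})$, and define $Q_s(i)$ likewise. Apply (⋆) to the remaining rules.

- By R3, every tag $i$ has a tile $\tau(i)$ with $Q_{\tau(i)}(i)$.
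- By R4, some word of length $d$ contains $i$ exactly $d-1$ times. Its remaining tag $\nu_d(i)$ satisfies $N_d(i,\nu_d(i))$.
- By R5, the facts $N_3(i,j)$, $N_4(i,i')$ and $N_4(j,j')$ imply $N_3(i',j')$.
- By R6, the tiles of tags related by $N_d$ match in direction $d$.

For any tag $i$, the map $(a,b)\mapsto\tau(\nu_4^b(\nu_3^a(i)))$ therefore tiles the quadrant. The horizontal constraints follow by induction on $b$. The powers of a map on a finite set are eventually periodic, so this yields a periodic tiling of the plane.

*From a tiling to defeat.* A periodic tiling gives a tiling $\tau$ of a torus $I=(\mathbb Z/m\mathbb Z)^2$ with $m>\beta$. Let $\nu_3(i)$ and $\nu_4(i)$ be the right and upper neighbours of $i$. Let $L$ consist of an injective word $e$ listing $I$, together with the words
$$i^2\,\nu_3(i),\qquad i^3\,\nu_4(i),\qquad i^{\tau(i)}\qquad(i\in I).$$

A safe move at $v$ names one rule and satisfies its guard throughout $L$. For R1, the first answer is true throughout $L$ if $X$ is a singleton, and the second is otherwise. For R2, the answer holds because every short word repeats a tag.

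For the other rules, $e$ forces the four marks to be singletons. On singletons, the conditions $N_d$ and $Q_s$ hold of some word of $L$ exactly when the corresponding fact holds in the torus. So the guards of R3 and R4 fail somewhere, and safe instances of R5 and R6 have an answer that is true throughout $L$. Hence $L$ is trapped on $\{v,a_1,a_2,a_3\}$, and the coalition loses by Theorem 3.4. ∎

### 5.2 Deterministic arenas

Take a deterministic two-counter machine. Encode a configuration by four positive integers: the state, the two counter values plus one, and a clock. Let $\gamma_0=(1,1,1,1),\gamma_1,\dots$ be its run, and let $\Gamma$ be the set of configurations on it. Let $q\ge2$ exceed the number of states. If the machine halts, $\Gamma$ is finite. Otherwise, for every $n\ge q$, the run stays in $[n]^4$ until some coordinate equals $n$.

Both reductions have vertices $v_0,v_1,v_2$. Actions include a *mode*. At a vertex that offers modes, the play goes to $\bot$ unless all agents choose the same offered mode. A mode *reveals* a fact by passing through a vertex that records it and then returning.

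Vertex $v_2$ offers a *guess* mode. A well-formed joint action in this mode determines a number $n$, a hidden configuration $P$, and a guess $G\in[n]^4$. The play goes:

- to $\bot$, if the action is ill-formed or $G=P$;
- otherwise to $t$, if $G$ has a coordinate equal to $n$ or the successor of $G$ is $P$;
- otherwise back to $v_2$.

Suppose that $n\ge q$, and that the agents can keep $P$ fixed, can form any guess, and know that $P\ne\gamma_0$. They can then guess $\gamma_0,\gamma_1,\dots$ in turn, since each return to $v_2$ shows that the next guess differs from $P$. If the machine does not halt, they reach $t$.

Suppose instead that the machine halts, that $n$ exceeds all coordinates in $\Gamma$, and that the possible values of $P$ avoid $\Gamma$ and include $[n]^4\setminus\Gamma$. Then
$$\text{a fixed guess that always avoids }\bot\text{ belongs to }\Gamma\text{ and always returns to }v_2.\tag{4}$$
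In each construction, we show that the coalition wins from $v_0$ exactly when the machine does not halt.

*Proof of Theorem 5.1(2).* From $v_0$, go to $v_1$ if $k=5n$ with $n\ge q$, and to $t$ otherwise. Cut the positions into $n$ consecutive rows of five, whose positions belong to the *tracks* $0,\dots,4$. The agents in track $0$ form the *ruler*. Vertex $v_1$ offers three modes.

- *Count* reveals whether $\#X$ is zero, one or larger.
- *Order* reveals whether some ruler agent with mark $X$ is at or before some ruler agent with mark $Y$.
- *Commit* requires each of the marks $P_1,\dots,P_4$ to be carried by exactly one agent, and these four agents to be distinct and outside the ruler. If this fails, it leads to $\bot$. Otherwise, let $P$ be the tuple of their rows. The play goes to $v_2$ if each mark $P_j$ is in track $j$ and $P\ne\gamma_0$, and to $t$ if not.

At $v_2$, a guess is well-formed if each mark $P_j$ is carried by exactly one agent, who is in track $j$, and each of the marks $G_1,\dots,G_4$ is carried by exactly one ruler agent. Their rows give $P$ and $G$. All these conditions are definable in monadic second-order logic on words, and hence are effectively regular [10].

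If the machine does not halt, the agents obtain distinct names as in Example 2.3. Order queries identify the ruler agents and their positions. They commit four other agents and, if they arrive at $v_2$, guess along the run. This wins almost surely.

If the machine halts, choose $n\ge q$ above all coordinates in $\Gamma$. Let $K_1$ consist of the permutations of $[5n]$ in which every ruler position carries its own index. For a tuple $\ell$ of four distinct non-ruler tags, let $K_\ell\subseteq K_1$ consist of the words in which each $\ell_j$ lies in track $j$ and the tuple of their rows is outside $\Gamma$. This set is nonempty, and its words are injective.

A move at $v_2$ that avoids $\bot$ on $K_\ell$ must put the mark $P_j$ on $\ell_j$. Indeed, since $n\ge2$, every other tag lies outside track $j$ in some word of $K_\ell$. The guess is constant on $K_\ell$, because the ruler is fixed. By (4), $K_\ell$ is trapped in the context $(\{v_0\},v_2)$. Hence $(v_2,K_\ell)\notin W_{\{v_0\}}$.

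Now consider $K_1$ in the context $(\emptyset,v_0)$. A commit move either leads to $\bot$, or can lead to $v_2$ with knowledge containing some $K_\ell$. So it is unsafe. Count and order moves have constant results on $K_1$. Thus $K_1$ is trapped on $v_0$, $v_1$ and the answer vertices, and the coalition loses. ∎

In the last reduction, cardinalities take the place of positions. A linear equation prevents the agents from changing roles.

*Proof of Theorem 5.1(3).* Each action also has a *colour* in $\{0,\dots,5\}$. Let $z_j$ count the agents of colour $j$. Put $n=z_0$ and $P=(z_1,z_2,z_3,z_4)$, and call the agents of colour $0$ the ruler. A joint action is *balanced* if
$$6z_0+2z_1+3z_2+4z_3+5z_4-z_5=0.\tag{5}$$

From $v_0$, go to $v_1$ if $k\ge6$, and to $t$ otherwise. At $v_1$, only colours matter, and the play stays there if a colour is missing. If all colours occur, it goes to $v_2$ when the action is balanced, $n\ge q$ and $P\ne\gamma_0$, and to $t$ otherwise.

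At $v_2$, unbalanced actions lead to $\bot$. A count mode reveals whether zero, one or several ruler agents carry $X$. In guess mode, the $j$-th coordinate of $G$ is the number of ruler agents with mark $G_j$. The guess is well-formed if these four numbers are positive. This arena is deterministic and semilinear.

If the machine does not halt, the agents draw random colours until they leave $v_1$, and keep them afterwards. At $v_2$, the ruler agents obtain distinct names through count queries. They can then form every guess, and so win almost surely.

If the machine halts, choose $n$ as in the previous proof. Take $n$ ruler tags and five further disjoint sets $I_1,\dots,I_5$ of $20n$ tags each. Let $K_2$ consist of the words in which:

- each ruler tag occurs exactly once;
- the numbers $z_j$ of occurrences of tags from $I_j$ are positive and satisfy (5) with $z_0=n$;
- $(z_1,z_2,z_3,z_4)\notin\Gamma$.

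Taking $z_1=\dots=z_4=n$ and $z_5=20n$ shows that $K_2$ contains an injective word.

Consider a move that is balanced throughout $K_2$. We claim that it gives colour $j$ to $I_j$ and colour $0$ to the ruler tags. Replacing an occurrence of a tag of $I_j$ by another tag of $I_j$ preserves membership in $K_2$. As the coefficients of (5) are distinct, all of $I_j$ has one colour. Let $w_j$ be its coefficient.

For $j\le4$, start from $z_1=\dots=z_4=n$, and increase $z_j$ by $1$ and $z_5$ by $j+1$. This stays in $K_2$, so $w_j+(j+1)w_5=0$. The available coefficients force $w_5=-1$ and $w_j=j+1$. The ruler tags must then contribute $6n$, so they all have colour $0$. This proves the claim.

For safe moves, count answers and guesses are therefore constant on $K_2$. By (4), $K_2$ is trapped on $v_2$ and its answer vertices, in the context $(\{v_0\},v_2)$. Hence $(v_2,K_2)\notin W_{\{v_0\}}$.

Finally, let $K_1$ consist of all words of length at least six over six tags, and use the context $(\emptyset,v_0)$. A move at $v_1$ that omits a colour always stays at $v_1$. A move $f$ that uses all six colours is unsafe, because $K_2$ refines $K_1[v_1,f,v_2]$. So $K_1$ is trapped on $\{v_0,v_1\}$. It contains an injective word, and the coalition loses. ∎

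## 6 Conclusion

On deterministic counting arenas with prefix-independent objectives, an anonymous coalition can win for all population sizes as soon as it can win up to an exponential size. For parity objectives, this makes the existence of an almost-surely winning protocol decidable, with no restriction on memory or coin tosses. Reachability becomes undecidable when the arena may be nondeterministic, may depend on the order of the agents, or may use semilinear constraints.

Several questions remain for the decidable class. We have no lower bound matching 2EXPTIME. We do not know whether a winning protocol can always use a bounded amount of private memory. It would also be useful to extend the cutoff to stochastic transitions, which model noisy feedback.
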